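# The Rate–Distortion Region for Sums of Independent Uniform Sources with Entangled Terminals

Claude

*Autonomous unpublished manuscript*

**Abstract.** $K\ge2$ terminals observe independent uniform sources over a finite Abelian group and send classical messages to a decoder, which reconstructs the sum of the sources within a distortion. All parties may share any finite-dimensional entangled state. For every difference distortion measure, we determine the rate–distortion region by a single-letter formula whose auxiliary object is a pure state of unrestricted finite dimension. For every distortion measure on a finite reconstruction alphabet, the least rate per terminal converges, with error $O(\log K/K)$, to an explicit minimum over distributions on the dual group. For bits under Hamming distortion $0<D<1/2$, this limit is the McEliece–Rodemich–Rumsey–Welch function $h(1/2-\sqrt{D(1-D)})$, while the limit without entanglement is $1-2D$. In this binary case the optimal rate lies strictly between the cut-set bound and the best unassisted rate for every $K\ge 2$.

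## I. Introduction

Körner and Marton [1] showed that separate terminals can convey a sum more cheaply than its summands. Krithivasan and Pradhan [2] extended the method to lossy coding over Abelian groups, and Sahebi and Pradhan [3, Sec. IV] proposed nested polar codes for it. Each terminal quantizes its source $X_k$ to $U_k$, and the decoder recovers the sum $W$ of the quantized values at the rates $H(W)-H(U_k|X_k)$. The weakness of such schemes is that the quantization errors add up. For independent uniform sources, no classical code avoids this. As the number of terminals grows, nothing does better than time sharing among quotients of the group (Theorem IV.2), the same quotients that appear in multilevel polarization [4].

We determine how much of this loss remains when the terminals share entanglement. The sources are independent and uniform, and the messages remain classical. For difference distortion measures, the exact region is given by the rate expression of [3] with one change: the second entropy is also conditioned on the quantum systems of the other terminals (Theorem III.1). For many terminals and any distortion measure, the answer becomes a finite-dimensional minimum, in which arbitrary distributions on the dual group replace subgroups (Theorem IV.1).

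For bits under Hamming distortion, the optimal rates per terminal are familiar functions from the theory of error-correcting codes.

| Setting | Optimal rate | Name in coding theory |
|---|---|---|
| One encoder observing the sum (cut-set bound) | $1-h(D)$ | Gilbert–Varshamov |
| Unassisted, $K=2$ | $1-h\big(\frac12-\frac12\sqrt{1-2D}\big)$ | Elias–Bassalygo |
| Unassisted, $K\to\infty$ | $1-2D$ | Plotkin |
| Entangled, $K\to\infty$ | $h\big(\frac12-\sqrt{D(1-D)}\big)$ | First MRRW bound [5] |

Even two terminals gain an unbounded factor. At $D=\frac12-\epsilon$, the entangled rate is $2\epsilon^2\log(1/\epsilon)+O(\epsilon^2)$ for every $K\ge2$, while the unassisted rate is of order $\epsilon$ (Theorem VI.1).

Among earlier works on entanglement in classical networks, [6] treats exact computation of sums under a promise, and [7], [8] treat multiple access channels. Sums sent over quantum links are studied in [9]. Inner bounds for distributed measurements of a given quantum source appear in [10]. We know of no earlier exact rate–distortion region for classical sources and links in which entanglement changes the answer.

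Our codes use Winter's measurement compression [11] and the addition of phases on a cat state, as in [6]. The main contribution is the converse, which covers all shared states and all block measurements. Its many-terminal part adapts the sequential measurement argument of Brandão, Piani and Horodecki [12].

The MRRW function has appeared in two related quantum settings. One is single-encoder compression of a qubit source [13]. The other is the work of Alrabiah and Guruswami [14], who bound the rate of binary codes of relative distance $\delta$ by the Holevo information of any symmetric channel whose pretty good measurement has error below $\delta$. Theorem V.1 identifies the infimum in their method with the two-terminal rate–distortion function. Our proofs use neither result.

Section II contains the definitions. Section III determines the rate region, and Section IV the limit of many terminals. Sections V and VI treat two terminals and binary sources. Section VII discusses the scope of the results.

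## II. Preliminaries

*1) Notation:* $G$ is an Abelian group of order $q\ge2$, and $\hat G$ is its group of characters. For $\chi\in\hat G^n$ and $x\in G^n$, put $\chi(x)=\prod_t\chi_t(x_t)$. The Fourier transform is $\hat f(\chi)=q^{-1/2}\sum_s f(s)\chi(s)$. Logarithms are to base 2, and $h$ is the binary entropy function.

Quantum systems are finite-dimensional, and measurements are POVMs with finitely many outcomes. We write $\psi$ both for a unit vector and for its density operator. We use data processing and joint convexity of relative entropy. We also use two facts about the fidelity $\|\rho^{1/2}\sigma^{1/2}\|_1$ [15]. It is the largest overlap of a fixed purification of $\rho$ with a purification of $\sigma$ (Uhlmann). It also equals the Bhattacharyya coefficient of the outcome distributions of some measurement (Fuchs–Caves).

*2) Codes:* The symbols $X_{k,t}$, for $1\le k\le K$ and $1\le t\le n$, are independent and uniform on $G$. Put $Z_t=\sum_kX_{k,t}$. A distortion measure is a function $d:G\times\hat{\mathcal Z}\to[0,\infty)$ with $\hat{\mathcal Z}$ finite. It is a *difference* measure if $\hat{\mathcal Z}=G$ and $d(z,\hat z)=d(z-\hat z)$.

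A code uses a state on $A_1\cdots A_KC$ that is independent of the sources. On input $x\in G^n$, terminal $k$ applies a measurement $\{E^x_{k,m}\}_{m\in\mathcal M_k}$ to $A_k$ and sends the outcome $M_k$. Its rate is $\frac1n\log|\mathcal M_k|$. The decoder obtains $\hat Z_1,\dots,\hat Z_n$ by a measurement on $C$ that depends on the messages. The distortion is $\frac1n\sum_t\mathbb E\,d(Z_t,\hat Z_t)$. By enlarging $C$, we may take the shared state to be a pure state $\Psi$.

A tuple $(R_1,\dots,R_K,D)$ is *achievable* if, for each $\epsilon>0$, some code has rates at most $R_k+\epsilon$ and distortion at most $D+\epsilon$. The achievable set is closed, and it is convex by time sharing. Let $\mathsf R_K(D)$ be the least achievable value of $\frac1K\sum_kR_k$.

Let $\mathsf R_K^{\rm cl}(D)$ be the same quantity for *unassisted* codes, which share only classical randomness. After fixing that randomness, an unassisted code is a code whose quantum systems are all one-dimensional.

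*3) Test States:* A *test state* is a pure state $\psi$ on $A_1\cdots A_LC$, together with a measurement $\{P_{k,x}\}_{x\in G}$ on each $A_k$. The system $C$ may be absent. Let $N_k$ be the $k$-th outcome, and let $B_k$ consist of all systems other than $A_k$, left unmeasured. The *cost* of terminal $k$ is
$$r_k=\log q-H(N_k|B_k),$$
evaluated on the state $\sum_x|x\rangle\langle x|\otimes\operatorname{Tr}_{A_k}(P_{k,x}\psi)$.

The local isometries $\sum_x|x\rangle\otimes P_{k,x}^{1/2}$ make the measurements projective. They change neither the costs nor the joint state of $N_1,\dots,N_L,C$. For a product state, the $N_k$ are independent and $r_k=\log q-H(N_k)$, as for additive test channels.

*4) Measurement Compression:* We use the following theorem of Winter [11]; see also [16, Sec. 2]. Let $\varphi$ be a pure state on $AE$, and let $\Lambda$ be a measurement on $A$ with outcome $U$. Let $R>I(U;E)$ and $\epsilon>0$. For all large $n$, there is a measurement on $A^n$ with these two properties:

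- It is a convex combination of measurements having at most $2^{nR}$ outcomes each.
- Applied to $\varphi^{\otimes n}$, it produces a state on $U^nE^n$ within $\epsilon$ in trace norm of the state produced by $\Lambda^{\otimes n}$.

## III. Distributed Source Coding: The Rate Region

**Theorem III.1.** *Let $K\ge2$, let the sources be independent and uniform on $G$, and let $d$ be a difference measure. The achievable set is the closure of the set of tuples satisfying*
$$R_k\ge\log q-H(N_k|B_k)\quad(1\le k\le K),\qquad D\ge\mathbb E\,d(N_1+\dots+N_K)\tag{1}$$
*for some test state on $A_1\cdots A_K$. The whole set is achievable without giving entanglement to the decoder.*

With $U_k=X_k-N_k$ and $W=\sum_kU_k$, the rate in (1) equals $H(W)-H(U_k|X_kB_k)$. Thus the quantization errors of different terminals may be correlated so as to cancel, and the conditioning on $B_k$ is the price of that correlation.

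### A. Achievability

Fix a test state. Represent the source $X_k$ as half of a maximally entangled pair $X_kX_k'$. Measuring $X_k'$ in the standard basis then produces the classical source. On $X_kA_k$, consider the measurement
$$\Lambda_{k,u}=\sum_x|x\rangle\langle x|\otimes P_{k,x-u},\qquad u\in G.$$
Its outcome $U_k=X_k-N_k$ is uniform. Let $E_k$ consist of all systems other than $X_kA_k$. After the measurement, $X'_k$ is a classical copy of $X_k$, independent of $N_kB_k$. The other pairs $X_jX_j'$ are independent of all of these. Hence
$$I(U_k;E_k)=\log q-H(U_k|X_k'B_k)=r_k.$$

If all terminals use these measurements and the decoder outputs $\sum_kU_k$, the error is $\sum_kN_k$.

Now replace the measurements $\Lambda_k^{\otimes n}$, one terminal at a time, by compressed measurements of rate $r_k+\epsilon$. The measurements of the other terminals act on $E_k^n$. So each replacement changes the joint law of all sources and outcomes by at most $\epsilon$ in $\ell_1$ norm, and the distortion grows by at most $K\epsilon\max d$ in total.

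Finally, fix the best choice of one component from each convex combination. Terminal $k$ then has at most $2^{n(r_k+\epsilon)}$ possible outcomes. It sends the index of its outcome, and the decoder adds the indexed sequences.

### B. Converse

The idea is to reverse the order of message and source. We measure the message first, and then regard the source symbol as the outcome of a second measurement.

**Lemma III.1.** *Consider any code, with rates $R_k$. Let $L\le K$ and $C'=A_{L+1}\cdots A_KC$. For each time $t$, put*
$$V_k=(M_k,X_{k,1},\dots,X_{k,t-1}),\qquad V=(V_1,\dots,V_L),$$
*and let $p_t$ be the law of $V$. There are test states $\psi^{t,v}$ on $A_1\cdots A_LC'$, with costs $r_k^{t,v}$, having the following properties.*

*(i) After terminals $1,\dots,L$ have acted, the state of $(X_{1,t},\dots,X_{L,t},C')$ given $V=v$ equals the state of $(N_1,\dots,N_L,C')$ under $\psi^{t,v}$.*

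*(ii) For every $k\le L$, we have $R_k\ge\frac1n\sum_{t,v}p_t(v)\,r_k^{t,v}$.*

*Proof.* Fix $t$. For $v_k=(m,y)$ and $x\in G$, define
$$F_k(v_k,x)=q^{-n}\sum_{y'\in G^{n-t}}E^{(y,x,y')}_{k,m},\qquad F_k(v_k)=\sum_xF_k(v_k,x).$$
The operators $F_k(v_k,x)$ form a measurement on $A_k$. Since the sources are independent of each other and of $\Psi$, applying these measurements to $\Psi$ produces the true joint state of $V$, $X_{1,t},\dots,X_{L,t}$ and $C'$.

Define
$$P^{v}_{k,x}=F_k(v_k)^{-1/2}F_k(v_k,x)F_k(v_k)^{-1/2}$$
on the support of $F_k(v_k)$, and let it be $I/q$ on the kernel. For $p_t(v)>0$, put
$$\psi^{t,v}=p_t(v)^{-1/2}\Big(\bigotimes_{k\le L}F_k(v_k)^{1/2}\Big)\Psi .$$
Then (i) follows from the identity $F_k(v_k)^{1/2}P^v_{k,x}F_k(v_k)^{1/2}=F_k(v_k,x)$.

For (ii), consider the state in which only terminal $k$ has acted. Its source sequence $X_k^n$ is independent of $B_k$, and $M_k$ is classical. Therefore
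$$nR_k\ge I(X_k^n;M_k|B_k)=I(X_k^n;M_kB_k)=\sum_t\big[\log q-H(X_{k,t}|V_kB_k)\big].\tag{2}$$
In the $t$-th term, apply to $B_k$ the channel with Kraus operators $\bigotimes_{j\le L,\,j\ne k}F_j(v_j)^{1/2}$, and record the values $v_j$. The resulting state is
$$\sum_{v,x}p_t(v)\,|v,x\rangle\langle v,x|\otimes\operatorname{Tr}_{A_k}\big(P^v_{k,x}\psi^{t,v}\big).$$
By data processing,
$$H(X_{k,t}|V_kB_k)\le\sum_vp_t(v)H(N_k|B_k)_{\psi^{t,v}}.$$
Substituting this in (2) proves (ii). ∎

To finish the proof of Theorem III.1, take $L=K$. Given $(t,v)$, the decoder obtains $\hat Z_t$ from a fixed measurement on $C$. Refine it to a rank-one measurement with outcome $w$. Given $(t,v,w)$, the state of $A_1\cdots A_K$ is pure, and $\hat Z_t$ is a constant $\hat z$.

Since $C$ is part of every $B_k$, data processing shows that this step increases no average cost. Relabel $N_1$ as $N_1-\hat z$. We obtain test states $\psi^i$ on $A_1\cdots A_K$, indexed by $i=(t,v,w)$, with probabilities $p_i$. Their average costs are at most $R_k$. The average of $\mathbb E\,d(\sum_kN_k)$ equals the distortion of the code.

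Finally, form the single test state $\sum_i\sqrt{p_i}\,|i\rangle^{\otimes K}\otimes\psi^i$, in which each terminal reads its copy of $i$ and measures accordingly. Since $K\ge2$, every $B_k$ contains a copy of $i$. The costs and the distortion of this test state are therefore exactly those averages. ∎

## IV. Distributed Source Coding: Many Terminals

In this section $d$ is an arbitrary distortion measure. For a probability distribution $\lambda$ on $\hat G$, define
$$\phi_z^\lambda=\sum_{\chi\in\hat G}\sqrt{\lambda(\chi)}\;\overline{\chi(z)}\,|\chi\rangle,\qquad
\delta(\lambda)=\min_\Lambda\frac1q\sum_{z,\hat z}d(z,\hat z)\langle\phi^\lambda_z|\Lambda_{\hat z}|\phi^\lambda_z\rangle .$$
The minimum is over measurements on a space of dimension $q$. For $D\ge D_{\min}=\frac1q\sum_z\min_{\hat z}d(z,\hat z)$, put
$$\mathsf R_\infty(D)=\min\Big\{\sum_jp_jH(\lambda_j):\ \sum_jp_j\delta(\lambda_j)\le D\Big\},\tag{3}$$
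where $(p_j,\lambda_j)$ ranges over finite mixtures.

The uniform $\lambda$ gives orthogonal states, so the constraint can be met. Since $\delta$ is continuous, the minimum exists, and the set $\{(R,D):R\ge\mathsf R_\infty(D)\}$ is closed.

Let $g(a)=qa\log(e/a)$ for $0\le a\le1$, and $g(a)=q\log e$ for $a>1$. This function is concave and nondecreasing.

**Theorem IV.1.** *For independent uniform sources on $G$, every distortion measure, every $K\ge2$ and every $D\ge D_{\min}$,*
$$\mathsf R_\infty(D)-g\Big(\frac{\ln q}{K-1}\Big)\le\mathsf R_K(D)\le\mathsf R_\infty(D).$$

### A. Achievability

By time sharing, it is enough to attain distortion $\delta(\lambda)$ with rate $H(\lambda)$ at every terminal. For large $n$, choose a set $T\subseteq\hat G^n$ with $\lambda^n(T)\ge1-\epsilon$ and an injection $\kappa:T\to\{0,1\}^r$, where $r\le n(H(\lambda)+\epsilon)$. The parties share the state
$$\sum_{\chi\in T}\sqrt{\lambda^n(\chi)/\lambda^n(T)}\;|\kappa(\chi)\rangle^{\otimes K}\otimes|\chi\rangle_C .$$

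On input $x_k\in G^n$, terminal $k$ multiplies $|\kappa(\chi)\rangle$ by $\overline{\chi(x_k)}$. It then measures its $r$ qubits in the Hadamard basis and sends the outcome $m_k$.

The decoder multiplies $|\chi\rangle$ by $(-1)^{(m_1+\dots+m_K)\cdot\kappa(\chi)}$. With $z=\sum_kx_k$, it now holds
$$\sum_{\chi\in T}\sqrt{\lambda^n(\chi)/\lambda^n(T)}\;\overline{\chi(z)}\,|\chi\rangle .$$
This state has overlap at least $\sqrt{1-\epsilon}$ with $\bigotimes_t\phi^\lambda_{z_t}$. Measuring each factor optimally gives distortion at most $\delta(\lambda)+\sqrt\epsilon\max d$.

### B. Converse

Take a test state on $A_1\cdots A_LC'$ with projective measurements. Define
$$S_k(\chi)=\sum_x\chi(x)P_{k,x},\qquad \psi_\chi=\Big(\bigotimes_{k\le L}S_k(\chi)\Big)\psi .$$
Let $\Theta$ be uniform on $\hat G$, and let the systems be in the state $\psi_\Theta$. The first lemma is an instance of the known duality between conjugate measurements [17].

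**Lemma IV.1.** *For every $k\le L$, we have $r_k=H(\Theta|A_k)$.*

*Proof.* Let $\rho$ be the state of $A_k$ under $\psi$, and put $\bar\rho=\sum_xP_{k,x}\rho P_{k,x}$. The two marginals of each vector $P_{k,x}\psi$ have the same nonzero spectrum. Thus $H(N_kB_k)=H(\bar\rho)$, and likewise $H(B_k)=H(\rho)$.

By orthogonality of characters, the average of $S_k(\chi)\rho S_k(\chi)^\dagger$ over $\chi$ is $\bar\rho$. Hence
$$I(\Theta;A_k)=H(\bar\rho)-H(\rho)=H(N_k|B_k).\qquad∎$$

Low rates therefore require every terminal to hold much information about the same variable $\Theta$. The next two lemmas show that one measurement can extract almost all of this information.

**Lemma IV.2.** *Let $\Theta$ be a classical variable with at most $q$ values, correlated with a quantum system $A$. Some measurement on $A$, with outcome $J$, satisfies $I(\Theta;A)\le g\big(I(\Theta;J)\ln2\big)$.*

*Proof.* Write the ensemble as $(p_i,\rho_i)$, with average $\rho$. Let $F_i$ be the fidelity of $\rho_i$ and $\rho$, and put $\eta=\sum_ip_i(1-F_i^2)$.

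Choose $i$ with $p_i(1-F_i^2)\ge\eta/q$, and use a measurement that attains $F_i$. Classical relative entropy, in nats, is at least $-2\ln$ of the Bhattacharyya coefficient. Hence
$$I(\Theta;J)\ln2\ge-p_i\ln F_i^2\ge\eta/q.$$

Next, fix a purification $\varphi$ of $\rho$, and choose purifications $\varphi_i$ of $\rho_i$ with overlaps $F_i$. The state $\sum_ip_i|\varphi_i\rangle\langle\varphi_i|$ gives weight $1-\eta$ to $\varphi$. It is supported in a space of dimension at most $q+1$ containing $\varphi$. Its entropy bounds $I(\Theta;A)$ by data processing, so
$$I(\Theta;A)\le h(\eta)+\eta\log q\le\eta\log(eq/\eta)=g(\eta/q).$$
The claim follows because $g$ is nondecreasing. ∎

**Lemma IV.3.** *Some rank-one measurement on $A_1\cdots A_L$, with outcome $J$, satisfies*
$$H(\Theta|J)\le\frac1L\sum_kH(\Theta|A_k)+g\Big(\frac{\ln q}L\Big).$$

*Proof.* As in [12], measure $A_1,\dots,A_L$ in turn, with outcomes $J_1,\dots,J_L$. Choose the $k$-th measurement by applying Lemma IV.2 to the ensemble conditioned on the earlier outcomes $J_{<k}$.

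Put $a_k=I(\Theta;J_k|J_{<k})\ln2$, so that $\sum_ka_k\le\ln q$. Concavity of $g$ gives $I(\Theta;A_k|J_{<k})\le g(a_k)$. Therefore
$$H(\Theta|A_k)\ge H(\Theta|A_kJ_{<k})\ge H(\Theta|J_{<k})-g(a_k)\ge H(\Theta|J_1\cdots J_L)-g(a_k).$$
Average over $k$ and use concavity again. Refining the overall measurement to rank one cannot increase the remaining entropy of $\Theta$. ∎

We now prove the lower bound in Theorem IV.1. Given a code, number the terminals so that $R_K$ is the largest rate. Apply Lemma III.1 with $L=K-1$. Fix $(t,v)$, and make the measurements of $\psi=\psi^{t,v}$ projective.

Put $Y=X_{K,t}$. Terminal $K$ and the decoder together produce $\hat Z_t$ by a measurement $\{\Gamma^y_{\hat z}\}$ on $C'$ that depends on $Y=y$. The other symbols of terminal $K$ act only as independent randomness. Write $\Gamma_{\hat z}=\sum_y|y\rangle\langle y|\otimes\Gamma^y_{\hat z}$.

Let $\{|e_j\rangle\langle e_j|\}$ be the measurement of Lemma IV.3. Define the vectors $\xi_{j,\chi}=(\langle e_j|\otimes I)\psi_\chi$ in $C'$. Then
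$$\Pr(J=j,\Theta=\chi)=\|\xi_{j,\chi}\|^2/q=p_j\lambda_j(\chi),$$
where $p_j=\Pr(J=j)$ and $\lambda_j$ is the conditional law of $\Theta$.

The projector onto the event $N_1+\dots+N_L=s$ sends $\psi$ to $\frac1q\sum_\chi\overline{\chi(s)}\psi_\chi$. On this event, the unnormalized state of $C'$ is therefore $\sum_j|w_{j,s}\rangle\langle w_{j,s}|$, where
$$w_{j,s}=\frac1q\sum_\chi\overline{\chi(s)}\,\xi_{j,\chi}.$$
Since $Y$ is uniform and independent of the first $L$ terminals and of $C'$, Lemma III.1(i) gives
$$\Pr(Z_t=z,\hat Z_t=\hat z\mid V=v)=\frac1q\sum_j\langle\Phi_{j,z}|\Gamma_{\hat z}|\Phi_{j,z}\rangle,\qquad\Phi_{j,z}=\sum_y|y\rangle\otimes w_{j,z-y}.\tag{4}$$

The vectors $|\tilde\chi\rangle=q^{-1/2}\sum_y\chi(y)|y\rangle$ are orthonormal, and
$$\Phi_{j,z}=q^{-1/2}\sum_\chi\overline{\chi(z)}\;|\tilde\chi\rangle\otimes\xi_{j,\chi}=\sqrt{p_j}\;W_j\,\phi_z^{\lambda_j}.$$
Here $W_j$ is the isometry $|\chi\rangle\mapsto|\tilde\chi\rangle\otimes\xi_{j,\chi}/\|\xi_{j,\chi}\|$, with an arbitrary unit vector used when $\xi_{j,\chi}=0$. It does not depend on $z$.

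Each family $\{W_j^\dagger\Gamma_{\hat z}W_j\}_{\hat z}$ is a measurement of the kind allowed in the definition of $\delta$. By (4), the distortion at time $t$ given $V=v$ is at least $\sum_jp_j\delta(\lambda_j)$. On the other hand, Lemmas IV.1 and IV.3 give
$$\sum_jp_jH(\lambda_j)=H(\Theta|J)\le\frac1L\sum_{k\le L}r_k^{t,v}+g\Big(\frac{\ln q}{L}\Big).$$

Average both inequalities over $(t,v)$. By Lemma III.1(ii), the result is a mixture that is admissible in (3) at the distortion of the code, with average entropy at most $\frac1L\sum_{k\le L}R_k+g(\ln q/L)$. Since $R_K$ is the largest rate, $\frac1L\sum_{k\le L}R_k\le\frac1K\sum_{k\le K}R_k$. Taking the closure completes the proof. ∎

### C. Evaluation

For difference measures, (3) is an entropic uncertainty problem.

**Corollary IV.1.** *For a difference measure, $\mathsf R_\infty$ is the lower convex envelope of*
$$D\mapsto\min\Big\{H(|\hat f|^2):\ f:G\to\mathbb C,\ \ \sum_s|f(s)|^2=1,\ \ \sum_s|f(s)|^2d(s)\le D\Big\}.$$
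*For $G=\mathbb Z_2$, Hamming distortion and $0\le D\le\frac12$,*
$$\mathsf R_\infty(D)=h\big(\tfrac12-\sqrt{D(1-D)}\big).\tag{5}$$

*Proof.* Given $f$, take $\lambda=|\hat f|^2$. Measure in the orthonormal basis defined by $\langle e_{\hat z}|\chi\rangle=q^{-1/2}\chi(\hat z)e^{i\arg\hat f(\chi)}$. Then $\langle e_{\hat z}|\phi_z^\lambda\rangle=f(z-\hat z)$, so $\delta(\lambda)\le\sum_s|f(s)|^2d(s)$.

Conversely, given $\lambda$, refine an optimal measurement into rank-one elements $|e_j\rangle\langle e_j|$ with estimates $\hat z_j$. Define probabilities $p_j$ and unit vectors $f_j$ by
$$\sqrt{p_j}\,\hat f_j(\chi)=\sqrt{\lambda(\chi)}\;\overline{\chi(\hat z_j)}\,\langle e_j|\chi\rangle .$$
The pair $(j,z)$ has probability $p_j|f_j(z-\hat z_j)|^2$, so the mixture has distortion $\delta(\lambda)$. Moreover, $\sum_jp_j|\hat f_j|^2=\lambda$. Its average entropy is therefore at most $H(\lambda)$. This proves the first claim.

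In the binary case, let $|\hat f|^2=(1-\gamma,\gamma)$ with $\gamma\le\frac12$. The least distortion over the phases of $\hat f$ is $\frac12-\sqrt{\gamma(1-\gamma)}$. Solving for $\gamma$ gives the function in (5).

To check convexity, put $\beta=1-2D=\operatorname{sech}u$. The derivative of that function with respect to $\beta$ is $u/(\ln2\cdot\sinh u)$, which increases with $\beta$. ∎

For Hamming distortion and $q\ge3$, the same corollary asks for the convex envelope of the least $H(\lambda)$ subject to $(\sum_\chi\sqrt{\lambda(\chi)})^2\ge q(1-D)$. This envelope was computed in [18], [19]. It gives
$$\mathsf R_\infty(D)=\begin{cases}\log q-\dfrac{q\log(q-1)}{q-2}\,D,&0\le D\le(1-2/q)^2,\\[2mm] h(\gamma)+\gamma\log(q-1),&(1-2/q)^2\le D\le1-1/q,\end{cases}$$
where $\gamma=\frac1q\big(\sqrt{(q-1)(1-D)}-\sqrt D\big)^2$.

### D. Unassisted Codes

**Theorem IV.2.** *For independent uniform sources on $G$, every distortion measure and every $D\ge D_{\min}$, the limit of $\mathsf R_K^{\rm cl}(D)$ as $K\to\infty$ is given by (3) with each $\lambda_j$ required to be uniform on a subgroup of $\hat G$.*

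*Proof.* Let $\lambda$ be uniform on a subgroup $\Omega\le\hat G$, with annihilator $G_0\le G$. The states $\phi_z^\lambda$ coincide within cosets of $G_0$ and are orthogonal across cosets. So $\delta(\lambda)$ is the least distortion attainable from the coset $Z+G_0$. Each terminal can send $X_k+G_0$ at rate $\log|\Omega|=H(\lambda)$. Time sharing proves achievability.

For the converse, apply Lemma III.1 with $L=K-1$, again omitting a terminal of largest rate. Given $(t,v)$, the $N_k$ are independent, and $r_k=\log q-H(N_k)$. With $S=\sum_kN_k$, the estimate is a randomized function of $Z_t-S$, where $Z_t$ is uniform and independent of $S$.

Using independent copies $N'_k$, define $\nu\ge0$ by
$$\nu(\chi)^2=\sum_k\big(1-|\mathbb E\chi(N_k)|^2\big)=\tfrac12\sum_k\mathbb E\,|1-\chi(N_k-N_k')|^2 .$$
Minkowski's inequality gives $\nu(\chi\chi')\le\nu(\chi)+\nu(\chi')$. The function $\nu$ takes at most $q-1$ nonzero values. So for some $\tau\in[L^{1/4},2^qL^{1/4}]$, it takes no value in $(\tau,2\tau]$. It follows that $\Omega=\{\chi:\nu(\chi)\le\tau\}$ is a subgroup. Let $G_0$ and $\lambda$ correspond to it as above.

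For $\chi\notin\Omega$, we have $|\mathbb E\chi(S)|^2\le e^{-\sqrt L}$. Hence the law of $S$ is within $o(1)$ of a $G_0$-invariant law, and the distortion is at least $\delta(\lambda)-o(1)$. Also,
$$\frac1L\sum_k\Pr(N_k-N'_k\notin G_0)=\frac1{L|\Omega|}\sum_{\chi\in\Omega}\nu(\chi)^2\le\frac{\tau^2}{L}=o(1).$$
By Fano's inequality, the cosets $N_k+G_0$ have average entropy $o(1)$. Thus $\frac1L\sum_kr_k\ge\log|\Omega|-o(1)$.

These errors depend only on $K$, $q$ and $\max d$. Averaging over $(t,v)$ and letting $K\to\infty$ finishes the proof. ∎

## V. Two Terminals

Consider a classical–quantum channel $x\mapsto\sigma_x$ with uniform input $X\in G$ and output $B$. Restrict $B$ to the support of $\rho=\frac1q\sum_x\sigma_x$. The *pretty good measurement* [15] is $P_x=\frac1q\rho^{-1/2}\sigma_x\rho^{-1/2}$.

**Theorem V.1.** *For two independent uniform sources on $G$, Hamming distortion and $D>0$, the rate $\mathsf R_2(D)$ is the infimum of $I(X;B)$ over channels whose pretty good measurement has error probability at most $D$.*

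*Proof.* After restricting to the supports of its marginals, a two-terminal test state has the form $\psi=\sum_i\sqrt{\mu_i}\,|ii\rangle$. Put $\rho=\operatorname{diag}(\mu_i)$. Write $P_x$ for the operator of the outcome $N_1=x$, and $Q_x^{\mathsf T}$ for that of $N_2=-x$. Then
$$\Pr(N_1+N_2=0)=\langle P,Q\rangle:=\sum_x\operatorname{Tr}\big(\rho^{1/2}P_x\rho^{1/2}Q_x\big).$$
Up to transposition, the unnormalized states left at the other terminal are $\rho^{1/2}P_x\rho^{1/2}$ and $\rho^{1/2}Q_x\rho^{1/2}$.

Given a channel, let $\rho$ be its average output, and let $P=Q$ be its pretty good measurement. Both costs then equal $I(X;B)$, and $\langle P,P\rangle$ is the success probability of that measurement. Theorem III.1 gives one inequality.

Conversely, given a test state, consider the channel
$$x\mapsto\sum_y|y\rangle\langle y|\otimes\rho^{1/2}P_{x-y}\rho^{1/2}.$$
Its average output is $(I/q)\otimes\rho$. Its mutual information is therefore $r_1$, and its pretty good measurement succeeds with probability $\langle P,P\rangle$. The channel built from $Q$ gives $r_2$ and $\langle Q,Q\rangle$.

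Choose between the two channels by a fair coin that is revealed at the output. The resulting channel has mutual information $(r_1+r_2)/2$. Since $\langle\cdot,\cdot\rangle$ is an inner product, its success probability is
$$\tfrac12\big(\langle P,P\rangle+\langle Q,Q\rangle\big)\ge\langle P,Q\rangle.$$

Revealed mixtures also show that the infimum is convex in $D$, and hence continuous for $D>0$. So the closure in Theorem III.1 does not affect it, and the other inequality follows. ∎

## VI. Binary Sources

Let $G=\mathbb Z_2$ with Hamming distortion, and put $\beta=1-2D$. On $[0,1]$, define the continuous functions
$$c(b)=1-h\Big(\frac{1-b}2\Big),\qquad\ell(b)=b^2\,\frac{\operatorname{artanh}\sqrt{1-b^2}}{\sqrt{1-b^2}} .$$

**Theorem VI.1.** *For $K\ge2$ independent uniform binary sources, Hamming distortion and $0<D<\frac12$, the following hold.*

*(a)*
$$1-h(D)<\frac1{\ln2}\int_0^1(1-s)\max\Big\{\ell(\beta),\frac{\beta^2}{1-s^2\beta^2}\Big\}ds\le\mathsf R_K(D)\le h\big(\tfrac12-\sqrt{D(1-D)}\big).$$

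*(b) As a function of $\beta$, $\mathsf R_K^{\rm cl}$ is the lower convex envelope of $c(\beta^{1/K})$. Moreover, $\mathsf R_K(D)<\mathsf R_K^{\rm cl}(D)$.*

*(c) As $\epsilon\to0$, uniformly in $K$,*
$$\mathsf R_K(\tfrac12-\epsilon)=2\epsilon^2\log(1/\epsilon)+O(\epsilon^2),\qquad\text{whereas}\qquad\mathsf R_K^{\rm cl}(\tfrac12-\epsilon)\ge\epsilon/\ln2 .$$

*Proof.* (a) The upper bound follows from Theorem IV.1 and (5). The decoder can simulate all terminals except the two of least rate and subtract their sources. So $\mathsf R_K\ge\mathsf R_2$, and we may use Theorem V.1.

Take an admissible channel. Put $\Delta=(\sigma_0-\sigma_1)/2=\rho^{1/2}O\rho^{1/2}$, so that $\|O\|\le1$. The pretty good measurement is $(I\pm O)/2$. Its error probability is $(1-b)/2$, where $b=\operatorname{Tr}(\Delta O)\ge\beta$.

For $|s|<1$, let $\rho_s=\rho+s\Delta$ and $\mathcal J(s)=-\ln2\cdot\frac{d^2}{ds^2}H(\rho_s)$. Taylor's formula gives
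$$I(X;B)\ln2=\int_0^1(1-s)\,\frac{\mathcal J(s)+\mathcal J(-s)}2\,ds.\tag{6}$$
The quantity $\mathcal J(s)$ is the limit, as $\eta\to0$, of $2\eta^{-2}$ times the relative entropy in nats of $\rho_{s+\eta}$ with respect to $\rho_s$. Joint convexity therefore shows that $\mathcal J$ is convex. The pretty good measurement has outcome probabilities $(1\pm sb)/2$ on $\rho_s$, so data processing bounds $\mathcal J(s)$ below by their Fisher information. Hence
$$\frac{\mathcal J(s)+\mathcal J(-s)}2\ge\max\Big\{\mathcal J(0),\frac{b^2}{1-s^2b^2}\Big\}.\tag{7}$$

Work in an eigenbasis of $\rho$, with eigenvalues $\mu_i$, and put
$$w_{ij}=\frac{\mu_i+\mu_j}2|O_{ij}|^2,\qquad b_{ij}=\frac{2\sqrt{\mu_i\mu_j}}{\mu_i+\mu_j}.$$
Then $\sum w_{ij}=\operatorname{Tr}(\rho O^2)\le1$ and $\sum w_{ij}b_{ij}=b$. Furthermore,
$$\mathcal J(0)=\sum_{i,j}\mu_i\mu_j|O_{ij}|^2\,\frac{\ln\mu_i-\ln\mu_j}{\mu_i-\mu_j}=\sum_{i,j}w_{ij}\,\ell(b_{ij}),$$
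where the quotient means $1/\mu_i$ when $\mu_i=\mu_j$.

The function $\ell$ is increasing and convex. Indeed, $\ell(\operatorname{sech}u)=2u/\sinh2u$, and so
$$\ell'(\operatorname{sech}u)=\frac{2u\cosh2u-\sinh2u}{2\sinh^3u}.$$
The numerator and denominator vanish at $u=0$. The ratio of their derivatives is $4u/(3\sinh u)$, which is positive and decreasing. The quotient is therefore positive and decreasing in $u$, as required.

Since $\ell(0)=0$, Jensen's inequality gives $\mathcal J(0)\ge\ell(b)\ge\ell(\beta)$. Together with (6) and (7), this proves the middle inequality in (a).

The second entry of the maximum in (a), taken alone, gives exactly $1-h(D)$. The first entry is strictly larger for small $s$, because $\ell(\beta)>\beta^2$. This proves the first inequality.

(b) Apply Lemma III.1 with $L=K$ to an unassisted code. Given $(t,v)$, the $N_k$ are independent, with biases $b_k=|\mathbb E(-1)^{N_k}|$. The distortion is at least $(1-\prod_kb_k)/2$. Since $c$ is convex and increasing, the average cost satisfies
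$$\frac1K\sum_kc(b_k)\ge c\Big(\big(\textstyle\prod_kb_k\big)^{1/K}\Big).$$
Averaging over $(t,v)$ gives the envelope as a lower bound. It is attained by time sharing the codes of Section III-A for product test states with equal biases. Those codes use no entanglement.

The function $c(\beta^{1/K})$ equals $\beta$ at both endpoints and has infinite slope at $\beta=1$. Its envelope thus lies strictly below $\beta$ on $(0,1)$. Consequently, an optimal mixture gives positive weight to a product test state with common bias $b\in(0,1)$.

Realize that state by qubits in the state $|a\rangle=\sqrt{(1+b)/2}\,|0\rangle+\sqrt{(1-b)/2}\,|1\rangle$, measured in the standard basis. Let $|a^\perp\rangle$ be a real unit vector orthogonal to $|a\rangle$. Replace the state of the first two qubits by
$$\cos\eta\,|a\,a\rangle+\sin\eta\,|a^\perp a^\perp\rangle .$$
The bias of the sum becomes $b^K+b^{K-2}(1-b^2)\sin2\eta$. Each of the first two costs becomes
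$$c(b\cos2\eta)+h(\sin^2\eta)\le c(b)+o(\eta).$$

The modified mixture therefore attains bias $\beta+\alpha\eta+o(\eta)$, for some $\alpha>0$, at average rate at most $\mathsf R_K^{\rm cl}(D)+o(\eta)$. Time sharing with silence restores the bias to $\beta$ and multiplies the rate by $1-\alpha\eta/\beta+o(\eta)$. Finally,
$$c(\beta^{1/K})\ge\frac{\beta^{2/K}}{2\ln2}\ge\frac{\beta}{2\ln2},\tag{8}$$
so $\mathsf R_K^{\rm cl}(D)>0$. The rate is therefore strictly smaller for small $\eta>0$.

(c) Put $\beta=2\epsilon$. The lower bound in (a) is at least $\ell(2\epsilon)/(2\ln2)$. Both this quantity and the upper bound in (a) equal $2\epsilon^2\log(1/\epsilon)+O(\epsilon^2)$. The unassisted bound follows from (8). ∎

For example, at $D=1/4$ the cut-set bound is about $0.189$. For every $K\ge2$, the entangled rate lies between $0.274$ and $0.355$. The unassisted rate is about $0.399$ for two terminals and tends to $0.5$ as $K$ grows.

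## VII. Other Problems and Discussion

For difference measures, independent uniform sources are the worst case. Let each terminal add an independent uniform dither known to the decoder, and let the decoder subtract the sum of the dithers. Any code for uniform sources then has the same expected distortion on every individual input. Theorem III.1 is therefore also the exact region for codes that must work for all source sequences. In particular, it is an inner bound for every correlated source.

In Section IV-A, the pair $(T,\kappa)$ may come from any lossless source code of rate close to $H(\lambda)$, such as a polar code, with $T$ the set of correctly decoded sequences. Entanglement thus converts a lossless code on the dual group into a lossy code for the sum, at a rate that does not depend on the number of terminals.

Two questions remain open here. First, we have no bound on the dimension of the test state in Theorem III.1, so for fixed $K$ that formula is not a finite optimization. Theorems IV.1 and VI.1 give explicit bounds on the average rate. Second, we do not determine the region for a given correlated source, because Lemma III.1 relies on the independence of the sources.

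## References

[1] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[2] D. Krithivasan and S. S. Pradhan, "Distributed source coding using Abelian group codes," arXiv:0808.2659.

[3] A. G. Sahebi and S. S. Pradhan, "Polar codes for some multi-terminal communications problems," arXiv:1401.7006.

[4] A. G. Sahebi and S. S. Pradhan, "Multilevel polarization of polar codes over arbitrary discrete memoryless channels," arXiv:1107.1535.

[5] R. J. McEliece, E. R. Rodemich, H. Rumsey and L. R. Welch, "New upper bounds on the rate of a code via the Delsarte–MacWilliams inequalities," *IEEE Trans. Inf. Theory*, vol. 23, 1977.

[6] H. Buhrman, W. van Dam, P. Høyer and A. Tapp, "Multiparty quantum communication complexity," *Phys. Rev. A*, vol. 60, 1999, arXiv:quant-ph/9710054.

[7] F. Leditzky, M. A. Alhejji, J. Levin and G. Smith, "Playing games with multiple access channels," *Nature Commun.*, vol. 11, 2020.

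[8] Y. Yao and S. A. Jafar, "Unlocking exponential and unbounded robust gains in Shannon capacity of classical multiple access channels with causal CSIT via quantum entanglement assistance," arXiv:2606.05412.

[9] Y. Yao and S. A. Jafar, "The capacity of classical summation over a quantum MAC with arbitrarily distributed inputs and entanglements," arXiv:2305.03122.

[10] T. A. Atif, M. Heidari and S. S. Pradhan, "Faithful simulation of distributed quantum measurements with applications in distributed rate-distortion theory," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[11] A. Winter, "'Extrinsic' and 'intrinsic' data in quantum measurements: asymptotic convex decomposition of positive operator valued measures," *Commun. Math. Phys.*, vol. 244, 2004.

[12] F. G. S. L. Brandão, M. Piani and P. Horodecki, "Generic emergence of classical features in quantum Darwinism," *Nature Commun.*, vol. 6, 2015, arXiv:1310.8640.

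[13] I. Devetak and T. Berger, "Quantum rate-distortion theory for memoryless sources," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[14] O. Alrabiah and V. Guruswami, "Binary code rate bounds via classical–quantum channels," preprint, 2026.

[15] J. Watrous, *The Theory of Quantum Information*. Cambridge University Press, 2018.

[16] M. M. Wilde, P. Hayden, F. Buscemi and M.-H. Hsieh, "The information-theoretic costs of simulating quantum measurements," *J. Phys. A*, vol. 45, 2012, arXiv:1206.4121.

[17] J. M. Renes, "Duality of channels and codes," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[18] B. M. Terhal and K. G. H. Vollbrecht, "Entanglement of formation for isotropic states," *Phys. Rev. Lett.*, vol. 85, 2000.

[19] S.-M. Fei and X. Li-Jost, "R function related to entanglement of formation," *Phys. Rev. A*, vol. 73, 2006.
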